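# Sharp Constants for Noisy Sorting with Position-Biased and Unknown Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking $n$ items from noisy pairwise comparisons takes $\Theta(n\log n)$ queries. The leading constant has been known only when every answer is flipped with the same known probability. Human and machine judges, however, often favor one of the two positions, and their noise is seldom known. We determine the leading constant in two settings that allow such judges. In the first, an adversary picks the noise and bias of every query from a known set. Sorting with error probability $\delta$ then costs $n\ln n/C+n\ln(n/\delta)/D$ queries to first order, for explicit constants $C$ and $D$. In the second, the learner knows nothing about the noise and must be correct even if every pair has its own noise and bias. We give one such algorithm that has the optimal leading constant simultaneously on all judges that treat the pairs alike. Both results have matching lower bounds, and the second is new even without position bias.

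## 1 Introduction

Recovering a ranking from noisy comparisons is a basic problem in active learning, with uses in crowdsourcing, information retrieval and model evaluation. Each comparison costs a human judgment or a model call, so constant factors matter. Feige et al. (1994) showed that $\Theta(n\log(n/\delta))$ comparisons are needed to sort $n$ items with error probability $\delta$. Gu and Xu (2023) found the leading constant for vanishing error when each answer is flipped with a known probability $p$:

$$
(1+o(1))\left(\frac1{\ln 2-h(p)}+\frac1{(1-2p)\ln\frac{1-p}{p}}\right)n\ln n . \tag{1}
$$

Here $h$ is the binary entropy in nats.

Formula (1) assumes that the order of presentation does not matter. Order effects are well documented for people (Davidson and Beaver, 1977) and for language models (Zheng et al., 2023). Yi, Kang and Li (2024) identified another source of them in dueling bandits. If a win for the first item is reported late, it looks in the meantime like a win for the second. One can restore symmetry by presenting each pair in random order and recording only the winner. As we show, this can waste an arbitrarily large factor. To our knowledge, the optimal constant was open for position-biased judges, and also for learners that cannot trust a model of the noise.

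We settle both questions. Yi et al. pool the two presentations of a pair by scoring an answer $Y$ as $Y$ in one order and as $\tau-Y$ in the other, where $\tau$ is the probability that a win is seen. We also use a score that depends on the order, and we optimize the score together with the distribution of the order. Our contributions are the following.

- **Known set of channels.** We find the first-order cost of sorting for every compact convex set of comparison channels with finitely many answers (Theorems 5 and 6). The judge may change the channel adaptively at every query. Formula (1) is the case of one symmetric binary channel.
- **Unknown channels.** We give an algorithm whose only inputs are $n$ and $\delta$, and which is correct under arbitrary pair-dependent noise and bias. On each homogeneous binary judge, no algorithm with this guarantee has a smaller leading constant (Theorems 8 and 9).
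- **Consequences.** Adversarial position bias with order-averaged accuracy at least $1-p$ costs nothing beyond (1). For symmetric noise and $\delta=n^{-\rho}$, dropping all knowledge of the noise is free up to an explicit value of $\rho$ and costly beyond it.

### 1.1 Related Work

Wang et al. (2022) posed the question of the leading constant under the name *noisy sorting capacity*, and Gu and Xu (2023) answered it for known symmetric noise. The latter is the closest work to ours. We borrow its plan of inserting items among random pivots and then verifying neighbors, as well as its use of groups of consecutive ranks in the lower bound. Zhu et al. (2023) studied the dependence on $p$ and $\delta$ up to constant factors. Ren et al. (2019) treated unknown pair-dependent noise, also up to constant factors.

Our search routine descends from Horstein (1963) and Burnashev and Zigangirov (1974). Reducing the search to a short list of candidates appears in Ben-Or and Hassidim (2008), Dereniowski et al. (2021) and Gretta and Price (2024). The last of these obtains the capacity of an asymmetric channel for a single search.

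A capacity term plus a divergence term is familiar from coding with feedback (Burnashev, 1976). Our adaptive judge is an arbitrarily varying channel in the sense of Blackwell et al. (1960). Our first verification rule is a max–min test of the kind studied by Chernoff (1959), Brandão et al. (2014) and Grünwald et al. (2024). The second uses the intersection–union principle (Berger, 1982).

### 1.2 Organization

Section 2 defines the problem. Section 3 treats a known set of channels, and Section 4 treats unknown channels. Section 5 evaluates the constants in examples, and Section 6 discusses what remains open. The appendices contain the remaining proofs.

## 2 Problem Setting

There are $n$ items with an unknown ranking $\succ$. Answers lie in a finite set $\mathcal Y$, which may include ties or confidence grades. A *channel* is a pair $\theta=(P,Q)$ of distributions on $\mathcal Y$. Each query proceeds as follows.

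1. The learner names an unordered pair of items.
2. The judge picks a channel $(P,Q)$, which the learner does not see.
3. The learner chooses, possibly at random, which item to show first. The answer is drawn from $P$ if the better item is first, and from $Q$ otherwise.

For binary answers, $1$ means that the first item wins, and we write $\theta=(a,b)$ for the means of $P$ and $Q$. Symmetric noise is the channel $(1-p,p)$. Position bias means $a+b\ne1$. Censoring symmetric noise as in Yi et al. gives $(\tau(1-p),\tau p)$.

We consider three kinds of judges.

- A *$\Theta$-judge* picks each channel from a set $\Theta$, knowing the ranking, the past and the current pair.
- A *fixed judge* assigns a channel to each pair in advance.
- A *homogeneous judge* always uses the same channel.

An algorithm is *$\delta$-correct* for a class of judges if, for every ranking and every judge in the class, it stops almost surely and outputs the ranking with probability at least $1-\delta$. Its *cost* is its expected number of queries.

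Asymptotic statements refer to $n\to\infty$ with $\delta=\delta_n\to0$ at any rate. We write

$$L=\ln n,\qquad \lambda=\ln(8n/\delta).$$

A quantity is *negligible* if it is $O(L^{-A})$ for every constant $A$. We use $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version, with $1/\infty=0$ and $0\cdot\infty=0$. The quantity $I_q(R_1,R_0)$ is the mutual information between $S\sim\mathrm{Ber}(q)$ and $Y\sim R_S$.

## 3 Algorithm: Known Set of Channels

In this section $\Theta$ is a known compact convex set that contains no channel with $P=Q$. Convexity loses nothing, since the judge can randomize. A channel with $P=Q$ would make sorting impossible.

### 3.1 Order-Corrected Scores

For a query about $(i,j)$, let $s=1$ if $i\succ j$ and $s=0$ otherwise. Let $O=1$ if $i$ is shown first and $O=0$ otherwise. The answer has law $P$ if $s=O$ and law $Q$ otherwise. We write $\mathbb E^w_{s,\theta}$ for expectation over $(O,Y)$ when $O\sim\mathrm{Ber}(w)$.

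The set $\{P-Q:(P,Q)\in\Theta\}$ is compact, convex and avoids zero. By separation, there are $\phi:\mathcal Y\to[0,1]$ and $\gamma>0$ such that every channel in $\Theta$ has *margin* $\mathbb E_P\phi-\mathbb E_Q\phi\ge\gamma$.

After centering, the score of Yi et al. is $(2O-1)(Y-\tau/2)$. When $O$ is a fair coin, the term containing $\tau$ has mean zero and can be dropped. This gives a comparison that needs no knowledge of the bias.

**Proposition 1.** *Suppose every channel used has margin at least $\gamma\ge0$. Query $(i,j)$ $k$ times in fair random order, and let $\Sigma_k=\sum_t(2O_t-1)\phi(Y_t)$. If $i\succ j$, then for all $u\ge0$,*

$$\mathbb P(\Sigma_k\le k\gamma/2-u)\le e^{-u^2/(2k)}.$$

*If $j\succ i$, the same bound holds for $-\Sigma_k$.*

*Proof.* Let $i\succ j$. Given the past and the current channel, each term lies in $[-1,1]$ and has mean $(\mathbb E_P\phi-\mathbb E_Q\phi)/2\ge\gamma/2$. Apply the Azuma–Hoeffding inequality. The other case is symmetric. ∎

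We use $\Sigma_k$ in three ways.

- A *short duel* takes $k=\lceil\sqrt L\rceil$ and returns the sign of $\Sigma_k$. For fixed $\gamma>0$, its error probability is negligible.
- A *long duel* does the same with $k=\lceil L^2\rceil$. Its error probability is $e^{-\Omega(L^2)}$.
- A *strict check* of the claim $i\succ j$ takes $k=\lceil L\lambda\rceil$ and passes if $\Sigma_k\ge\sqrt{2k\lambda}$. A false claim passes with probability at most $e^{-\lambda}$, even if $\gamma=0$. For fixed $\gamma>0$, a true claim fails with probability $e^{-\Omega(L^2)}$.

These tools will account for $o(n\lambda)$ queries in total. The other queries need optimal scores. With $\theta=(P,Q)$ and $\theta'=(P',Q')$ ranging over $\Theta$, define

$$
C=\max_{q\in[0,1]}\ \min_{\theta,\theta'}\ \max\{I_q(P,Q'),\,I_q(Q,P')\}, \tag{2}
$$

$$
D=\min_{\theta,\theta'}\ \max\{\mathrm{KL}(P\|Q'),\,\mathrm{KL}(Q\|P')\}. \tag{3}
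$$

Here the judge uses $\theta$ when $s=1$ and $\theta'$ when $s=0$, and the inner maximum is over the two orders. For a single channel, $C$ is its Shannon capacity and $D$ is the larger of its two divergences.

Both constants are positive. Indeed, if $P=Q'$ and $Q=P'$, the midpoint of $\theta$ and $\theta'$ would be an excluded channel. The constant $D$ may be infinite.

**Lemma 2.** *Let $0<c<C$ and $0<d<D$.*

*(a) There are $q\in(0,1)$, $w\in[0,1]$ and positive functions $g_0,g_1$ of $(O,Y)$ such that*

$$
qg_1+(1-q)g_0=1,\qquad \mathbb E^w_{s,\theta}\ln g_s\ge c\quad\text{for all } s\in\{0,1\},\ \theta\in\Theta. \tag{4}
$$

*(b) There are $v\in[0,1]$ and a positive function $f$ of $(O,Y)$ such that*

$$
\mathbb E^v_{1,\theta}\ln f\ge d,\qquad \mathbb E^v_{0,\theta}f\le1\quad\text{for all }\theta\in\Theta. \tag{5}
$$

The bound in (4) holds for each $s$ separately. This is essential, because an adaptive judge can influence how often each value of $s$ occurs. The proof is in Appendix A.1.

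### 3.2 Algorithm

The basic routine locates an item $i$ among $m<n$ sorted pivots, which form $m+1$ gaps. Better items lie in higher gaps. Let $T=\lceil(L+L^{3/4})/c\rceil$.

**Search.** Give each gap weight $1/(m+1)$, and repeat the following $T$ times.

1. Let $W$ be the total weight. Find a gap $j$ with weight at most $qW$ above it and at most $(1-q)W$ below it.
2. Put $j$ on a shortlist and set its weight to zero.
3. Query $i$ against a pivot bordering $j$, with $O\sim\mathrm{Ber}(w)$.
4. Multiply the weights above $j$ by $g_1(O,Y)$ and those below $j$ by $g_0(O,Y)$.

Then choose among the shortlisted gaps by binary search with short duels.

A *link* of a list is a pair of neighbors, together with the claim that they are in the right order. The *link test* makes $N=\lceil(\lambda+\lambda^{3/4})/d\rceil$ queries with $O\sim\mathrm{Ber}(v)$, where $s=1$ means that the claim is true. It passes if $\sum_t\ln f(O_t,Y_t)\ge\lambda$.

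We also use the sorting network of Batcher (1968). On $k$ inputs it has $O(k\log^2k)$ comparators and depth $O(\log^2k)$.

**Algorithm 1 (Sort-Known).** Repeat the following *attempt* until it produces an output.

1. Choose $m=\lceil n/L^5\rceil$ pivots uniformly at random. Sort them by the network with long duels.
2. Run Search on every other item. The items assigned to a gap form its *bucket*.
3. Sort each bucket of size at most $L^7$ by the network with short duels, and order larger buckets arbitrarily. The pivots and buckets form a list, the *draft*.
4. Apply the link test to every link of the draft. Keep a bucket if all links from its lower pivot to its upper pivot pass. Let $X$ be the set of items in the other buckets. Give up if $|X|>n/L^5$.
5. The pivots and kept buckets form a chain. Using long duels, sort $X$ by the network and locate each of its items in the chain by binary search. Merge the two lists accordingly.
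6. Apply a strict check to each link of the merged list that has not already passed in Step 4. Output the list if all checks pass, and give up otherwise.

### 3.3 Complexity Analysis

We first bound the error of one search, and then that of a whole attempt. All bounds on searches, duels and tests hold conditionally on the past.

**Lemma 3.** *Suppose the pivots are sorted correctly, (4) holds for every channel used, and $|\ln g_s|\le B$. Then the true gap is missing from the shortlist with probability at most $\exp(-L^{3/2}/(2TB^2))$.*

**Lemma 4.** *Suppose that:*

- *all channels used have margin at least a fixed $\gamma>0$;*
- *they satisfy (4) with $1/c=O(1)$ and $|\ln g_s|=O(\ln L)$;*
- *the test in Step 4 makes $N$ queries, rejects a true link with negligible probability, and passes a false link with probability at most $1/n$.*

*Then an attempt always makes at most $n(T+N)+o(n\lambda)$ queries. Except with negligible probability, it outputs the true ranking.*

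**Theorem 5.** *Fix $0<c<C$ and $0<d<D$. For large $n$, Algorithm 1 is $\delta$-correct for $\Theta$-judges. Its cost against each of them is at most*

$$\frac{n\ln n}{c}+\frac{n\ln(n/\delta)}{d}+o(n\lambda).$$

**Theorem 6.** *Every algorithm that is $\delta$-correct for $\Theta$-judges has, for some ranking and some $\Theta$-judge, cost at least*

$$\frac{n\ln n}{C}+\frac{n\ln(n/\delta)}{D}-o(n\lambda).$$

Lemmas 3 and 4 and Theorem 5 are proved in Appendix A, and Theorem 6 in Appendix C. Letting $c\uparrow C$ and $d\uparrow D$, the optimal worst-case cost is

$$
\frac{n\ln n}{C}+\frac{n\ln(n/\delta)}{D}+o\big(n\ln(n/\delta)\big). \tag{6}
$$

**Remark 1.** A single attempt has a fixed query budget and succeeds with probability $1-o(1)$. It can be run in $O(\log^2n)$ batches, since the searches proceed in parallel, as do the link tests.

**Remark 2.** Suppose the judge must fix a channel in $\Theta$ for each pair in advance. Appendix C shows that Theorem 6 then holds with $C$ replaced by $C_{\min}$, the smallest Shannon capacity in $\Theta$. Moreover,

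$$0.942\,C_{\min}\le C\le C_{\min}.$$

For the right inequality, take $\theta=\theta'$ in (2). For the left, take $q=1/2$. By convexity, the inner maximum is at least $I_{1/2}\big(\frac{P+P'}2,\frac{Q+Q'}2\big)$. The uniform input attains at least the fraction $(e\ln2)/2>0.942$ of the capacity of any binary-input channel (Shulman and Feder, 2004). So (6) is within a factor $1.062$ of the optimum for fixed judges, and it is exact whenever $C=C_{\min}$.

## 4 Algorithm: Unknown Channels

We now take binary answers, with $\phi(y)=y$, and give the learner no model of the noise. Call a fixed judge *valid* if $a_e>b_e$ for every pair $e$. This says only that the better item wins more than half of the time when the order is random. There is no lower bound on the margin and no restriction on the bias.

We require $\delta$-correctness for all valid judges, and ask what this costs when the judge happens to be homogeneous with channel $(a,b)$. Write $C(a,b)$ for the capacity of that channel. For $x_1,x_0\ge0$, define

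$$K_{a,b}(x_1,x_0)=x_1\,\mathrm{kl}(a,b)+x_0\,\mathrm{kl}(b,a),$$

$$J_{a,b}(x_1,x_0)=\inf_{0<z<1}\big[x_1\,\mathrm{kl}(a,z)+x_0\,\mathrm{kl}(b,z)\big].$$

Here $x_1$ and $x_0$ count the queries in the two orders. The function $K$ measures evidence against the reversed pair with the same channel. The function $J$ measures evidence against a pair whose answers reflect only position bias. The cost of a link will be

$$
V=\inf\big\{x_1+x_0:\ K_{a,b}(x_1,x_0)\ge\ln(n/\delta),\ \ J_{a,b}(x_1,x_0)\ge\ln(1/\delta)\big\}. \tag{7}
$$

The optimal $z$ in $J$ is the weighted mean of $a$ and $b$. Hence

$$
J_{a,b}(x_1,x_0)=(x_1+x_0)\,h\!\Big(\frac{x_1a+x_0b}{x_1+x_0}\Big)-x_1h(a)-x_0h(b). \tag{8}
$$

This is $x_1+x_0$ times the mutual information between the order and the answer. Since $K\ge J$, it follows that

$$\frac{\ln(1/\delta)}{C(a,b)}\le V\le\frac{\ln(n/\delta)}{C(a,b)}.$$

### 4.1 Algorithm

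The second constraint in (7) has $\ln(1/\delta)$ where a union bound over links would need $\ln(n/\delta)$. We avoid that union bound by auditing the few links that fail. If any of them is noisier than the estimated channel, the whole attempt is discarded.

**Algorithm 2 (Sort-Audit).** Let $\varepsilon=L^{-1/8}$.

1. *Estimate.* Query one pair $n$ times in each order. Let $\hat a\ge\hat b$ be the two frequencies of ones. Set $\alpha=\hat a-\varepsilon$ and $\beta=\hat b+\varepsilon$. Give up if $\alpha\le\beta$.

2. *Set the scores.* Let $q$ achieve the capacity $c=C(\alpha,\beta)$, and let $R=q\,\mathrm{Ber}(\alpha)+(1-q)\,\mathrm{Ber}(\beta)$. Take $w=1$. Let $g_1$ and $g_0$ be the likelihood ratios of $\mathrm{Ber}(\alpha)$ and $\mathrm{Ber}(\beta)$ to $R$.

3. *Set the link test.* Choose integers $x_1,x_0\ge\sqrt L$ with the smallest sum $N$ such that
$$K_{\alpha,\beta}(x_1,x_0)\ge\lambda,\qquad J_{\alpha,\beta}(x_1,x_0)\ge\ln(8/\delta).$$
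The test shows the claimed winner first $x_1$ times and second $x_0$ times. It passes if the frequency of ones is at least $\alpha$ in the first batch and at most $\beta$ in the second. Give up if $T>L^2$ or $N>L\lambda$.

4. *Attempt and audit.* Run one attempt of Algorithm 1 with these scores and this test. Between its Steps 4 and 5, query each failed link $\lceil L\lambda\rceil$ times in each order. The link survives this audit if the larger frequency is at least $\alpha+\varepsilon/2$ and the smaller is at most $\beta-\varepsilon/2$. Give up unless every audited link survives.

5. *Fallback.* After giving up at any point, run mergesort. Decide each comparison by the sign of $\Sigma_k$ at the first $k$ with $|\Sigma_k|\ge\sqrt{2k\ln(4k^2n^2/\delta)}$.

### 4.2 Complexity Analysis

Call a pair $e$ *strong* if $a_e\ge\alpha$ and $b_e\le\beta$.

**Lemma 7.** *For every valid judge:*

*(a) a false link passes the link test with probability at most $\delta/8$;*

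*(b) a false link on a strong pair passes with probability at most $e^{-\lambda}$;*

*(c) a pair that is not strong survives an audit with probability at most $\delta/8$.*

**Theorem 8.** *For all $n\ge2$ and $\delta\in(0,1)$, Algorithm 2 is $\delta$-correct for valid judges. Against a homogeneous judge with channel $(a_n,b_n)\to(a,b)$, where $a>b$, its cost is at most*

$$(1+o(1))\Big(\frac{n\ln n}{C(a,b)}+nV\Big).$$

**Theorem 9.** *Fix $a>b$. Every algorithm that is $\delta$-correct for valid judges has cost at least*

$$(1-o(1))\Big(\frac{n\ln n}{C(a,b)}+nV\Big)$$

*against the homogeneous judge $(a,b)$ on a uniformly random ranking.*

The proofs are in Appendices B and C. Theorem 9 applies even to an algorithm designed for the one channel $(a,b)$.

**Remark 3.** Suppose that symmetric noise is subject to the delays of Yi et al., with one unknown and almost surely finite delay distribution. Reading each answer $M=\lceil L\rceil$ steps after its query gives the channel $(\tau_M(1-p),\tau_Mp)$, where $\tau_M\to1$ is the probability of a delay of at most $M$.

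The attempt has $O(L^2)$ batches, so it waits for $O(L^3)$ steps in total. The fallback has negligible probability and is slowed by a factor $O(L)$. The expected elapsed time therefore obeys the bound of Theorem 8 for the undelayed channel, even if the mean delay is infinite.

## 5 Examples

**Adversarial bias.** Let $\Theta=\{(a,b):a-b\ge1-2p\}$ with $0<p<1/2$. This allows any bias, provided the accuracy averaged over the two orders is at least $1-p$. Since $\mathrm{kl}(b,a')=\mathrm{kl}(1-b,1-a')$, convexity gives

$$\max\{\mathrm{kl}(a,b'),\mathrm{kl}(b,a')\}\ge\mathrm{kl}\Big(\frac{1+a-b}2,\frac{1-a'+b'}2\Big)\ge\mathrm{kl}(1-p,p).$$

The same calculation with $I_{1/2}$ gives $C\ge\ln2-h(p)$. The symmetric channel belongs to $\Theta$, so both bounds are attained. Thus the constant in (1) remains exact for this much larger class of judges.

**Pure censoring.** For the channel $(\tau,0)$ we have $D=\infty$ and

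$$C=\ln\big(1+\tau(1-\tau)^{(1-\tau)/\tau}\big).$$

Randomizing the order and recording only the winner gives symmetric noise with $p=(1-\tau)/2$. The table compares the coefficients of $n\ln n$ when $\delta=n^{-o(1)}$.

| Method | $\tau=1/2$ | $\tau\to0$ |
|---|---|---|
| Symmetrize, then apply (1) | $9.47$ | $\sim 5/(2\tau^2)$ |
| Optimal, from (6) | $4.48$ | $\sim e/\tau$ |

**Unknown noise.** If $\delta=n^{-o(1)}$, then $V=\ln n/D+o(\ln n)$ for every channel. Algorithm 2 then matches a learner that knows the channel.

For smaller $\delta$ this can fail. With symmetric noise, the optimum in (7) has $x_1=x_0$, and

$$V=\max\Big\{\frac{\ln(n/\delta)}D,\ \frac{\ln(1/\delta)}C\Big\}.$$

For $\delta=n^{-\rho}$, correctness on all valid judges is therefore free exactly when $\rho\le C/(D-C)$. At $p=0.1$ this threshold is about $0.265$.

## 6 Discussion

We have determined the leading constant of noisy sorting for judges that vary adversarially within a known set. We have also determined it for learners that must be correct without a noise model. In both cases the order of presentation is a design variable, and averaging it away can be costly.

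Several questions remain. For fixed pair-dependent judges from a general set $\Theta$, Remark 2 leaves a factor of at most $1.062$. Algorithm 2 is correct for every valid judge, but we prove optimal cost only for homogeneous ones. We have not optimized the lower-order terms, and with our parameters they vanish very slowly. Finally, judges that see three or more items at once need new arguments, because one query can then serve both search and verification.

## A Complexity Analysis of Sort-Known

### A.1 Proof of Lemma 2

Both parts use the following principle. Let $\mathcal K$ be a compact convex subset of a Euclidean space. For $o\in\{0,1\}$, let $F_o(r,\kappa)$ be affine in $\kappa\in\mathcal K$ and concave in $r$, which ranges over a convex set. Suppose that every $\kappa$ has some $(o,r)$ with $F_o(r,\kappa)>t$. Then there are $w,r_0,r_1$ with

$$
wF_1(r_1,\kappa)+(1-w)F_0(r_0,\kappa)\ge t\quad\text{for all }\kappa\in\mathcal K. \tag{9}
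$$

Indeed, by compactness finitely many pairs $(o,r)$ suffice. By the minimax theorem, a convex combination of their functions is at least $t$ on all of $\mathcal K$. Replacing the $r$'s that share an $o$ by their weighted average can only increase this combination.

**Part (a).** Let

$$\mathcal K=\{(u,\,u\theta,\,(1-u)\theta'):\ u\in[0,1],\ \theta,\theta'\in\Theta\}.$$

This set is compact and convex. A point $\kappa\in\mathcal K$ describes a bit $S\sim\mathrm{Ber}(u)$, with channel $\theta$ used if $S=1$ and $\theta'$ if $S=0$. For each order $o$, the joint law of $(S,Y)$ is affine in $\kappa$. Hence $H_o(\kappa)=H(S\mid Y)$ is concave in $\kappa$.

Let $G(u)$ be the minimum of $\max_o(-H_o(\kappa))$ over all $\kappa$ with first coordinate $u$. It is convex, being a partial minimum of a convex function. By (2),

$$C=\max_u\,[h(u)+G(u)].$$

The bracket is continuous and vanishes at $u=0$ and $u=1$. Since $C>0$, the maximum is attained at some $q\in(0,1)$.

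Let $\xi$ be a subgradient of $G$ at $q$. For all $u$,

$$C-h(u)\ \ge\ G(u)\ \ge\ C-h(q)+\xi(u-q),$$

with equality at $u=q$. Since $h$ is differentiable, $\xi=-h'(q)$. Substituting gives

$$G(u)-u\ln q-(1-u)\ln(1-q)\ge C\qquad\text{for all }u\in[0,1].$$

Put $q_1=q$ and $q_0=1-q$. For a strictly positive conditional distribution $r(s\mid y)$, let $F_o(r,\kappa)$ be the mean of $\ln(r(S\mid Y)/q_S)$ under $\kappa$ and order $o$. Its supremum over $r$ is

$$-H_o(\kappa)-u\ln q-(1-u)\ln(1-q).$$

For every $\kappa$, this is at least $C>c$ for some $o$. Apply (9) with $t=c$ and set $g_s(o,y)=r_o(s\mid y)/q_s$. Taking $u=1$ and $u=0$ gives (4).

**Part (b).** Let $\mathcal K=\Theta^2$. For a positive function $r$ on $\mathcal Y$, put

$$F_1=\mathbb E_P\ln r-\mathbb E_{Q'}r+1,\qquad F_0=\mathbb E_Q\ln r-\mathbb E_{P'}r+1 .$$

Their suprema over $r$ are $\mathrm{KL}(P\|Q')$ and $\mathrm{KL}(Q\|P')$, including when these are infinite. By (3) and (9), there are $v$ and a positive function $\tilde f(o,y)$ with

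$$\mathbb E^v_{1,\theta}\ln\tilde f-\mathbb E^v_{0,\theta'}\tilde f+1\ge d\qquad\text{for all }\theta,\theta'.$$

Let $M=\max_{\theta'}\mathbb E^v_{0,\theta'}\tilde f$ and $f=\tilde f/M$. Then $\mathbb E^v_{0,\theta}f\le1$, and $\mathbb E^v_{1,\theta}\ln f\ge d+M-1-\ln M\ge d$. ∎

### A.2 Proof of Lemma 3

A suitable gap $j$ exists: take the lowest gap at which the cumulative weight reaches $(1-q)W$. After the update, the total weight is at most $qWg_1+(1-q)Wg_0=W$. So it never exceeds one.

Let $s_t$ indicate whether $i$ is better than the pivot in query $t$, and let $\xi_t=\ln g_{s_t}(O_t,Y_t)$. The order is drawn after the judge picks the channel. Hence, by (4), $\xi_t$ has conditional mean at least $c$.

Suppose the true gap is never shortlisted. Then its weight is multiplied by $e^{\xi_t}$ at each step, which forces $\sum_t\xi_t\le\ln(m+1)\le L$. Since $Tc\ge L+L^{3/4}$, the Azuma–Hoeffding inequality gives the stated bound. ∎

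### A.3 Proof of Lemma 4

**Number of queries.** Steps 1 and 5 make $O(n/L)$ queries. The short duels in Steps 2 and 3 make $O(n\sqrt L\,\ln^2L)$. Each link checked in Step 6 either touches $X$ or joins two pivots. There are $O(n/L^5)$ such links, so Step 6 makes $O(n\lambda/L^4)$ queries. The remaining queries number at most $n(T+N)$.

**Success probability.** A given run of $\lceil L^7\rceil$ consecutive ranks contains no pivot with probability at most $e^{-L^2}$. So, except with negligible probability, every true gap has at most $L^7$ items and Step 1 sorts the pivots correctly. Condition on this event.

A *fault* is a wrong search, a wrong duel in Step 3, or a true link rejected in Step 4. Let $F$ be the number of faults. By Lemma 3, Proposition 1 and the assumption on the test, $\mathbb E F/n$ is negligible.

Call a bucket *spoiled* if it gains or loses an item through a wrong search, or if another fault occurs in it. An unspoiled bucket has the right items in the right order, and it is kept.

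There are at most $2F$ spoiled buckets. They contain at most $2FL^7+F\le3L^7F$ items and at most $5L^7F$ links. By Markov's inequality, $|X|>n/L^5$ has negligible probability.

Every false link of the draft lies in a spoiled bucket. Given the draft, each passes with probability at most $1/n$. So some false link passes with probability at most $5L^7\,\mathbb EF/n$, which is negligible.

If no false link passes, the chain in Step 5 is correctly sorted. The remaining $O(n)$ long duels, and the strict checks of true links, each fail with probability $e^{-\Omega(L^2)}$. If none fails, the attempt outputs the true ranking. ∎

### A.4 Proof of Theorem 5

On a false link, $\prod_tf(O_t,Y_t)$ is a nonnegative supermartingale by (5). By Markov's inequality, the link passes with probability at most $e^{-\lambda}$.

On a true link, the terms $\ln f$ are bounded and have conditional mean at least $d$. Since $Nd\ge\lambda+\lambda^{3/4}$, the link fails with probability $e^{-\Omega(\sqrt\lambda)}$, which is negligible.

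Lemma 4 therefore applies to each attempt, conditionally on the earlier ones. The expected number of attempts is $1+o(1)$, and the cost bound follows.

A wrong output contains a false link that passed in Step 4 or Step 6. In one attempt this has probability at most $2ne^{-\lambda}=\delta/4$. The total error probability is thus at most $(1+o(1))\delta/4$. ∎

## B Complexity Analysis of Sort-Audit

### B.1 Proof of Lemma 7

On a false link, the first batch has mean $b_e$ and the second has mean $a_e$. The probability of passing is nondecreasing in the first mean and nonincreasing in the second.

**(a)** Since $a_e>b_e$, we may replace both means by $z=b_e$. If $z\in[\beta,\alpha]$, Chernoff's bound shows that the link passes with probability at most

$$\exp\big(-x_1\mathrm{kl}(\alpha,z)-x_0\mathrm{kl}(\beta,z)\big).$$

If $z<\beta$, the first batch alone gives this bound with $\beta$ in place of $z$. If $z>\alpha$, the second batch alone gives it with $\alpha$ in place of $z$. In each case the bound is at most $e^{-J_{\alpha,\beta}(x_1,x_0)}\le\delta/8$.

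**(b)** For a strong pair, replace the two means by $\beta$ and $\alpha$. Chernoff's bound gives $e^{-K_{\alpha,\beta}(x_1,x_0)}\le e^{-\lambda}$.

**(c)** If the pair is not strong, then either both means are below $\alpha$ or both are above $\beta$. By Hoeffding's inequality, it survives with probability at most $2e^{-L\lambda\varepsilon^2/2}$. An audit occurs only if $\alpha>\beta$, which forces $\varepsilon<1/2$ and hence $L\varepsilon^2=\varepsilon^{-6}\ge2$. The probability is therefore at most $2e^{-\lambda}\le\delta/8$. ∎

### B.2 Proof of Theorem 8

**Correctness.** Fix a valid judge, and condition on everything up to the completion of the draft. A wrong output of the attempt contains a false link that passed in Step 4 or Step 6. The second possibility has probability at most $ne^{-\lambda}=\delta/8$. For the first, there are two cases.

- All false links of the draft are on strong pairs. By Lemma 7(b), one of them passes with probability at most $\delta/8$.
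- Some false link is on a pair that is not strong. Fix one such link. The attempt can produce an output only if this link passes its test or survives its audit. By Lemma 7(a) and (c), this has probability at most $\delta/4$.

So the attempt outputs a wrong ranking with probability at most $3\delta/8$.

By Proposition 1, each comparison in the fallback errs with probability at most $\sum_k\delta/(4k^2n^2)\le\delta/(2n^2)$. It stops almost surely because its margin is positive. Mergesort makes at most $n^2$ comparisons, so the total error probability is below $\delta$.

**Cost of rare events.** Now let the judge be homogeneous with channel $(a_n,b_n)\to(a,b)$. The caps on $T$ and $N$ bound the number of queries before the fallback by $O(nL\lambda)$. By Proposition 1, each fallback comparison has expected length $O(\lambda)$, so the fallback also costs $O(nL\lambda)$. Events of negligible probability that are decided before the fallback therefore contribute $o(n\lambda)$ to the cost.

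Except with negligible probability, $\hat a$ and $\hat b$ are within $n^{-1/3}$ of $a_n$ and $b_n$. Assume this from now on. Then $(\alpha,\beta)\to(a,b)$, and for large $n$,

$$a_n\ge\alpha+3\varepsilon/4,\qquad b_n\le\beta-3\varepsilon/4. \tag{10}$$

**The search.** Since $q$ achieves capacity, $\mathrm{KL}(\mathrm{Ber}(\alpha)\|R)=\mathrm{KL}(\mathrm{Ber}(\beta)\|R)=c$. The score $g_1$ increases with $Y$ and $g_0$ decreases with $Y$, so (10) implies (4) for the true channel. Also, $\alpha,\beta\in[\varepsilon,1-\varepsilon]$ gives $|\ln g_s|\le\ln(1/\varepsilon)=O(\ln L)$. By continuity of capacity, $T=(1+o(1))L/C(a,b)$.

**The length of the test.** Fix $\zeta>0$. Take a feasible point of (7) with sum at most $V+1$, add $\zeta\lambda$ to both coordinates, and round up. The resulting coordinates are $O(\lambda)$. We check that they are admissible in Algorithm 2 for large $n$.

The function $J_{a,b}$ is an infimum of nonnegative linear functions. So the addition increases it by at least $\zeta\lambda J_{a,b}(1,1)$, where $J_{a,b}(1,1)>0$. By (8) and the uniform continuity of $h$, replacing $(a,b)$ by $(\alpha,\beta)$ changes it by $o(\lambda)$. Hence the constraint on $J_{\alpha,\beta}$ holds.

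If $\mathrm{kl}(a,b)$ and $\mathrm{kl}(b,a)$ are finite, the same argument applies to $K$. If one is infinite, the corresponding coefficient of $K_{\alpha,\beta}$ tends to infinity. The constraint then holds because both coordinates are at least $\zeta\lambda$.

Thus $N\le V+2\zeta\lambda+3$ for large $n$. As $\zeta$ is arbitrary, $N\le V+o(\lambda)$. In particular, neither cap is exceeded.

**The attempt.** By (10) and $x_1,x_0\ge\sqrt L$, a true link fails with probability $e^{-\Omega(L^{1/4})}$, which is negligible. Every pair is strong, so a false link passes with probability at most $e^{-\lambda}$. Lemma 4 applies.

When audits take place, there are at most $|X|+m+1=O(n/L^5)$ of them, and they make $o(n\lambda)$ queries. By (10), each fails with probability $e^{-\Omega(L^{7/4})}$. The fallback is therefore reached with negligible probability.

The total cost is at most $nL/C(a,b)+nV+o(n\lambda)$. Since $L/C(a,b)+V=\Theta(\lambda)$, this is the claimed bound. ∎

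## C Lower Bounds on the Cost

We divide the queries into two disjoint kinds and bound each kind under the same random instance.

### C.1 The Instance

Let $\ell=\lceil\sqrt L\rceil$ and $\eta=1/\ell$. Draw the following independently:

- a uniformly random ordered partition $\Pi$ of the items into groups of size $\ell$, the last possibly smaller;
- a uniformly random order $U$ of the items;
- a mark $Z_e\sim\mathrm{Ber}(\eta)$ for each pair $e$.

The ranking $\sigma$ follows $\Pi$ between groups and $U$ within groups, so it is uniformly distributed. A pair is *near* if it lies within one group and *far* otherwise. The *extended transcript* records, for each query, the pair, a flag saying whether it is near, the order and the answer.

The judge acts as follows.

- Let $(\theta^\circ,\theta^\bullet)$ attain the minimum in (3). On a near pair $e$, it uses $\theta^\circ$ if $Z_e=0$ and $\theta^\bullet$ if $Z_e=1$.
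- On a far pair with labels $i<j$, let $S$ indicate $i\succ j$. The judge computes the posterior probability $q_t$ that $S=1$, given the extended transcript up to the current flag. It takes $(\theta,\theta')$ attaining the minimum in (2) at $q=q_t$. It uses $\theta$ if $S=1$ and $\theta'$ otherwise.

This definition is recursive in time. For each value of $\omega=(\sigma,Z)$ it gives a $\Theta$-judge. Let $N_{\rm far}$ and $N_{\rm near}$ count the queries of each kind. We may assume that both have finite mean.

### C.2 Far Queries

The output determines $\Pi$ with probability at least $1-\delta$, and $H(\Pi)\ge\ln n!-n\ln\ell$. By Fano's inequality, the extended transcript and the output carry at least $(1-o(1))nL$ nats about $\Pi$. We bound this information from above by the chain rule.

*Learner's choices.* Given the past, these are independent of $\Pi$ and contribute nothing.

*Flags.* A repeated pair has a known flag. For a new pair, bound the entropy of the flag by its cross-entropy against the law that gives "near" probability $1/L$. There are at most $n\ell/2$ near pairs. So the flags contribute at most

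$$\frac{n\ell}{2}\ln L+\frac2L\,\mathbb EN_{\rm far}.$$

*Near answers.* The likelihood of an extended transcript is a function of $\Pi$ times a function of $(U,Z)$. The first factor comes from the flags and far answers, and the second from the near answers. Hence $\Pi$ and $(U,Z)$ remain independent under the posterior, and near answers contribute nothing.

*Far answers.* Given the past, a far answer depends on $\Pi$ only through $S$. By the judge's choice, it contributes at most $C$ in either order.

Since $n\ell\ln L=o(nL)$, we conclude that

$$
\mathbb EN_{\rm far}\ge(1-o(1))\,\frac{nL}{C}. \tag{11}
$$

### C.3 Near Queries

Let $\mathcal R$ be the set of ranks $k$ such that ranks $k$ and $k+1$ lie in the same group. Then $|\mathcal R|=(1-o(1))n$. Let $e_k$ be the pair of items at these two ranks.

Draw $\omega$ from the prior and $k$ uniformly from $\mathcal R$, conditioned on $Z_{e_k}=0$. Write $\mathbb E_*$ for expectation over this draw. Let $\omega^k$ be obtained from $\omega$ by exchanging the two items of $e_k$ in the ranking and setting $Z_{e_k}=1$.

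The instances $\omega$ and $\omega^k$ have the same partition $\Pi$. Every pair other than $e_k$ keeps its true order and its mark. So, after any history, the two instances give the same answer distributions on every pair except $e_k$.

Let $\mathbb P_\omega$ be the law of the transcript and output under $\omega$. Apply the data processing inequality to the event that the output is $\sigma$:

$$
\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^k})\ge(1-\delta)\ln\frac1{\mathbb P_{\omega^k}(\text{output}=\sigma)}-\ln2. \tag{12}
$$

The pair $(\omega^k,k)$ is distributed as a prior draw and a uniform rank, conditioned on $Z_{e_k}=1$. Its density with respect to the unconditioned law is at most $1/\eta$.

In any one instance, the $|\mathcal R|$ outputs that exchange ranks $k$ and $k+1$ are distinct errors. Their probabilities sum to at most $\delta$. Therefore

$$\mathbb E_*\,\mathbb P_{\omega^k}(\text{output}=\sigma)\le\frac{\delta}{\eta|\mathcal R|}.$$

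Averaging (12) and applying Jensen's inequality gives

$$
\mathbb E_*\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^k})\ge(1-o(1))\ln(n/\delta). \tag{13}
$$

### C.4 Proof of Theorem 6

If $D=\infty$, then (11) suffices. Otherwise, each query to $e_k$ adds either $\mathrm{KL}(P^\circ\|Q^\bullet)$ or $\mathrm{KL}(Q^\circ\|P^\bullet)$ to the divergence in (13). Both are at most $D$. Summing over the unmarked pairs $e_k$ gives

$$\mathbb EN_{\rm near}\ge(1-\eta)\,|\mathcal R|\,(1-o(1))\,\frac{\ln(n/\delta)}{D}.$$

Adding (11) proves the bound on average over $\omega$, and hence for some $\omega$. ∎

For Remark 2, let the judge use one channel of capacity $C_{\min}$ on all far pairs. Each $\omega$ then gives a fixed judge. A far answer carries at most $C_{\min}$ nats, and the rest of the proof is unchanged.

### C.5 Proof of Theorem 9

Use the construction above with $\Theta=\{(a,b)\}$. The judge is then homogeneous and the marks have no effect. Inequality (11) holds with $C=C(a,b)$.

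Let $x_1$ and $x_0$ be the expected numbers of queries to $e_k$ with the better item first and second, averaged over $\sigma$ and $k\in\mathcal R$. Then $\mathbb EN_{\rm near}\ge|\mathcal R|(x_1+x_0)$. By the chain rule, (13) becomes

$$K_{a,b}(x_1,x_0)\ge(1-o(1))\ln(n/\delta).$$

For the second constraint, fix $z\in(0,1)$ and a small $t>0$. Exchange the items of $e_k$ in the ranking and give this one pair the channel $(z+t,z-t)$. The resulting judge is valid, so under it the algorithm outputs $\sigma$ with probability at most $\delta$. Apply data processing as in (12), average over $\sigma$ and $k$, and let $t\to0$:

$$x_1\,\mathrm{kl}(a,z)+x_0\,\mathrm{kl}(b,z)\ge(1-\delta)\ln(1/\delta)-\ln2.$$

This holds for every $z$. Since $\delta\to0$, we get $J_{a,b}(x_1,x_0)\ge(1-o(1))\ln(1/\delta)$.

Both $K$ and $J$ are homogeneous of degree one. Multiplying $(x_1,x_0)$ by $1+o(1)$ therefore makes it feasible in (7). Hence $\mathbb EN_{\rm near}\ge(1-o(1))\,nV$, and adding (11) completes the proof. ∎
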